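# Stable Convergence to Non-Extremal Controls in a Dual Method of Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pironneau and Polak handle bounds on the control by combining a dual method of centers with Valentine's substitution and a restriction on the step size. We ask whether the limit of a convergent sequence produced by their algorithm must satisfy the maximum principle. It need not, however severe the restriction. We first give a linear problem with strictly feasible points on which the algorithm converges linearly, from an open set of starting points, to a nonoptimal control. We then give a smooth nonconvex problem on which convergence to a non-extremal control survives all small smooth perturbations of the data and of the starting point. This stability is lost under discretization: for smooth data, a fixed mesh and almost all constraint levels, every limit is an extremal of the discrete problem. Finally, changing the search curve makes every limit an extremal, and gives an $O(1/i)$ error in cost on strictly feasible convex problems with bounded initial states.

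## 1. Introduction.

A bound $|u(t)|\le1$ can be removed by writing $u=\sin v$. The price is that the gradient with respect to $v$ vanishes wherever the control saturates, whether or not it ought to saturate there. Algorithm (5.9) of Pironneau and Polak [9] guards against this by allowing a step to change the distance from $v(t)$ to a saturation value by at most a fraction $\gamma=1/2$. Corollary (5.35) of [9] states that its accumulation points then satisfy the maximum principle in differential form.

A second difficulty arises from the endpoint constraints. Their multipliers are recomputed at each iteration, and nothing forces them to converge when the controls do. Can they keep oscillating, and does it matter?

We shall see that they can and that it does. The distance to a bound may be multiplied alternately by $1+\delta+p$ and $1+\delta-p$. It then tends to zero for small $\delta>0$, although the average push is away from the bound. Consequently Lemma (5.22) and Corollary (5.35) of [9] are false. The gap is in the passage to (5.32) there: a positive sequence tending to zero need not decrease at the indices of a prescribed subsequence. Sections 2–4 of [9] are not affected by our examples.

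The closest earlier work concerns affine scaling. On linear programs that method converges to a solution for step fractions up to $2/3$ [10]. For longer steps its dual estimates can oscillate [6], and for the fraction $0.999$ its limit can be nonoptimal [7]. Nonoptimal limits also occur for a particular semi-infinite program with any step size [11], and for a semidefinite program [8]. For substitution methods, small-step gradient descent in squared variables almost always avoids false stationary points when the only constraints are bounds and the cost is smooth, semialgebraic and coercive [4]. Mirror descent can linger near such points for any finite time [2].

In Section 3 we show that the method of [9] has no safe step fraction, even for linear programs. That example is degenerate, so one might hope that the difficulty is exceptional. Our main result, in Section 4, is that it is exceptional on each mesh, but not in continuous time. There the algorithm itself moves a switching time to a position at which the multipliers are undetermined. We know of no earlier result of this kind. Section 5 gives a remedy based on ideas from mirror descent.

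## 2. Extremals and the Algorithm.

We consider problems with state $x\in\mathbb R^n$ and a scalar control:

$$\min\Big\{\int_{t_0}^{t_f}h^0(x,u,t)\,dt\ \Big|\ \dot x=h(x,u,t),\ g_0(x(t_0))\le0,\ g_f(x(t_f))\le0,\ |u(t)|\le1\Big\}.\tag{2.1}$$

**2.2. Assumption:** The data are twice continuously differentiable in $(x,u)$. They and these derivatives are piecewise continuous in $t$, and $\partial h/\partial x$ is bounded. □

Put $\xi=x(t_0)$. Denote the cost by $F^0(\xi,u)$ and the endpoint constraints by $F^j(\xi,u)\le0$, $j=1,\dots,m$. Let $(l^j,G^j)\in\mathbb R^n\times L_2$ be the gradient of $F^j$. Then

$$G^j(t)=\partial_u\big[\delta_{j0}h^0+\langle P^j(t),h\rangle\big](x(t),u(t),t),\tag{2.3}$$

where $P^j$ is the corresponding costate. For bounded $\xi$, these gradients are uniformly bounded, and they are Lipschitz continuous in the norm $\|\cdot\|$ of $\mathbb R^n\times L_2$. We write $G_\mu=\sum_j\mu^jG^j$, and similarly for other quantities. Let $\Sigma$ be the unit simplex of $\mathbb R^{m+1}$.

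**2.4. Definition:** A feasible pair $(\xi,u)$ is an *extremal* if, for some $\mu\in\Sigma$, we have $l_\mu=0$, $\mu^jF^j=0$ for $j\ge1$, and $G_\mu(t)(w-u(t))\ge0$ for all $|w|\le1$ and almost all $t$. □

This is the maximum principle in differential form, with abnormal multipliers allowed.

Let $z=(\xi,v)$ and $f^j(z)=F^j(\xi,\sin v)$, so that $\nabla f^j=(l^j,G^j\cos v)$.

**2.5. Algorithm** ($\beta,\gamma\in(0,1)$ are parameters).

*Step 0:* Take a feasible $z=z_0$ with $\|v_0\|_\infty<\pi/2$.

*Step 1:* Find a maximizer $\mu$ in

$$\phi=\max_{\mu\in\Sigma}\Big\{\sum_{j\ge1}\mu^jf^j(z)-\tfrac12\|\nabla f_\mu(z)\|^2\Big\}.\tag{2.6}$$

Stop if $\phi=0$. Otherwise put $d=(\omega,d_v)=-\nabla f_\mu(z)$ and $z(\lambda)=z+\lambda d$.

*Step 2:* Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

$$\max\{f^0(z(\lambda))-f^0(z);\ f^j(z(\lambda)),\ j\ge1\}\le\lambda\phi/2,\tag{2.7}$$

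$$\lambda\|G_\mu\|_\infty\le\gamma.\tag{2.8}$$

*Step 3:* Replace $z$ by $z(\lambda)$ and return to Step 1. □

For $\gamma=1/2$ this is algorithm (5.9) of [9], after the reflection $v\mapsto\pi/2-v$. Formula (5.19) of [9] is printed with $0$ in place of $\lambda\phi/2$. Both of our examples hold with either reading, because neither rejects a step that satisfies (2.8).

For $\sigma=\pm1$, a step changes the distance $e=\pi/2-\sigma v(t)$ into

$$e^+=e+\sigma\lambda G_\mu\sin e=e\,\big(1+\sigma\lambda G_\mu+O(e^2)\big).\tag{2.9}$$

In particular, (2.8) keeps $|v|<\pi/2$.

**2.10. Lemma:** Let $z$ be feasible and put $\psi=\phi-\frac12\|d\|^2$.

(i) We have $\phi\le-\frac12\|d\|^2$. Each of the numbers $\langle\nabla f^0,d\rangle$ and $f^j+\langle\nabla f^j,d\rangle$, $j\ge1$, is at most $\psi$.

(ii) Consider the linear equations in $\mu$ which say that these $m+1$ numbers are equal and that $\sum\mu^j=1$. If they have exactly one solution, and it is nonnegative, then it is the only maximizer in (2.6), and the common value is $\psi$.

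**Proof:** The first inequality follows from feasibility. The $m+1$ numbers are the partial derivatives of the concave function in (2.6). A point $\mu\in\Sigma$ is a maximizer exactly when none of them exceeds their $\mu$-average, and this average is then $\psi$. All maximizers give the same $d$, by strict convexity of $\|\cdot\|^2$. Hence in case (ii) they all solve the linear equations. □

**2.11. Lemma:** If the algorithm does not stop and $\{\xi_i\}$ is bounded, then $\inf\lambda_i>0$ and $\sum|\phi_i|<\infty$.

**Proof:** The curve $u(\lambda)=\sin(v+\lambda d_v)$ satisfies

$$|u(\lambda)-u|\le C\lambda|d_v|,\qquad|u(\lambda)-u-\lambda d_v\cos v|\le C\lambda^2d_v^2.\tag{2.12}$$

Hence $f^j(z(\lambda))$ differs from its linearization by at most $C'\lambda^2\|d\|^2$. By (2.10)(i), the left side of (2.7) is at most $\lambda\psi+C'\lambda^2\|d\|^2$, which is at most $\lambda\phi$ when $\lambda\le1/(2C')$. Since $G_\mu$ is bounded, (2.8) also holds for all $\lambda$ below a fixed level. Finally, sum the decreases in cost given by (2.7). □

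## 3. A Linear Problem.

**3.1. Theorem:** For every $\gamma\in(0,1)$ there is a problem (2.1), with $n=1$, $m=2$, data affine in $(x,u)$, and strictly feasible points, which has the following property. For all $\beta$, and all $z_0$ in a nonempty open subset of $\mathbb R\times L_\infty$, algorithm (2.5) takes only unit steps and converges linearly in $\mathbb R\times L_\infty$ to a point that is neither optimal nor an extremal.

**Proof:** Let $p=\gamma/2$, $\delta=p^2/4$, $b=19/25$ and $\kappa=b\eta^2/4$, where $\eta>0$ will be small. Divide $[0,3]$ into unit intervals $T_0,T_+,T_-$, and put $U=1+u$. The problem is

$$\dot x=a(t)U,\qquad F^0=-x(3)+\int_0^3c(t)U\,dt,\qquad F^1=-\kappa\xi,\qquad F^2=x(3),$$

where

$$(a,c)=(-4,\ \eta)\ \text{ on }T_0,\qquad(a,c)=\big(-(\delta\pm5p)/\kappa,\ \pm10p-2\delta\big)\ \text{ on }T_\pm.$$

It has the form (2.1), since $3x(3)=\int_0^3(x+taU)\,dt$.

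All three $F^j$ vanish at $\xi=0$, $U=0$. All three are negative when $\xi=2\delta/\kappa-\delta$, $U=0$ on $T_0$ and $U=1$ elsewhere. As the $F^j$ are affine, the first point is neither optimal nor an extremal. We show that it attracts the algorithm.

*(a) The multipliers.* Define

$$W=\int_{T_0}U\,dt,\qquad\rho=\|U\|_\infty+\frac1W\int_{T_+\cup T_-}U\,dt,\qquad s=b+\frac{x(3)}{2\eta^2W},$$

and suppose that $1/6\le s\le1/3$. We write $o(1)$ for terms tending to zero with $\rho$ when $\eta$ is fixed. Since $\cos^2v=2U-U^2$, the integral of $\cos^2v$ is $W(2+o(1))$ on $T_0$ and $W\,o(1)$ on $T_\pm$. Also $\xi=W(4+2\eta^2(s-b)+o(1))$. Thus $z$ is strictly feasible.

The function $G_\mu=\mu^0c+(\mu^2-\mu^0)a$ takes constant values $G_0,G_\pm$ on the three intervals. Let $\eta^2W\Delta=\langle\nabla f^2,d\rangle$, and regard (2.10)(ii) as a linear system in $(\mu,\Delta)$, with the additional equation

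$$\mu^0+\kappa\mu^1-\mu^2=\omega=\eta^2W\Delta+\int aG_\mu\cos^2v\,dt.$$

Let $\rho\to0$, noting that $W\le\rho$. The system tends to $\sum\mu^j=1$, $\mu^2=\mu^0+\kappa\mu^1$, and

$$-\Delta-\frac{2G_0}{\eta}=2(s-b)+\Delta=-\frac b4\big(4+2\eta^2(s-b)+\eta^2\Delta-8G_0\big).$$

Here $G_0=\eta\mu^0-b\eta^2\mu^1$, and the common value is $\psi/(\eta^2W)$. As $\eta\to0$, this tends in turn to a nonsingular system with solution $\mu=(s,1-2s,s)$, $\Delta=b-2s$. Lemma (2.10) therefore gives, for small $\eta$ and $\rho\le\rho_0(\eta)$,

$$\psi=-\eta^2W(b+O(\eta)),\quad G_0=\eta s+O(\eta^2),\quad G_\pm=\pm(20s-5)p-\delta+O(\eta).\tag{3.2}$$

*(b) A unit step.* By (2.9), a unit step gives $U^+=U\big((1-G_\mu)^2+O(\rho)\big)$. Decreasing $\rho_0$ if necessary, we obtain

$$\begin{aligned}f^0(z+d)-f^0(z)&=-\eta^2W(b-4s^2+O(\eta)),\\ f^1(z+d)&=\psi,\\ f^2(z+d)&=-\eta^2W(b+4s^2+O(\eta)).\end{aligned}$$

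For $s$ near $1/5$ or $3/10$ we have $4s^2<b/2$. All three quantities are then less than $\psi/2\le\phi/2$, so (2.7) holds. So does (2.8), since $p+\delta<\gamma$. The unit step is accepted, $W^+=W(1+O(\eta))$, and

$$s^+=\Phi(s)+O(\eta),\qquad\Phi(s)=\tfrac{19}{50}-2s^2.\tag{3.3}$$

*(c) Two steps.* The map $\Phi$ exchanges $1/5$ and $3/10$, and $(\Phi\circ\Phi)'(1/5)=24/25$. Thus $\Phi\circ\Phi$ maps every sufficiently short closed interval $\mathcal S$ centered at $1/5$ into its interior. Fix such an interval, and then take $\eta$ small.

If $s\in\mathcal S$ and $\rho<\rho_0/5$, the estimates above apply to two consecutive steps, since one step multiplies $\rho$ by less than $5$. After these steps $s$ is again in $\mathcal S$.

On $T_0$, the two steps multiply $U$ by a factor in $[1-2\eta,1-\eta/2]$. On $T_\pm$ the factor is as close as we wish to $((1+\delta)^2-p^2)^2$, which is less than $1$ and independent of $\eta$. Hence $\rho$ is multiplied by at most $1-\eta/2$.

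By induction, $\rho_i$ and $\xi_i$ tend to zero linearly, and therefore so does $\|v_i+\pi/2\|_\infty$. The conditions $\|v_0\|_\infty<\pi/2$, $\rho<\rho_0/5$ and $s\in\operatorname{int}\mathcal S$ define the required open set. □

A control that is constant on each of the three intervals remains so. Thus the failure already occurs for a linear program in four variables.

## 4. Stability Under Perturbation of the Problem.

By the *discretization* of (2.1) on a finite mesh, we mean its restriction to controls that are constant on each mesh interval. In (2.4) and (2.5), $G^j$ is then replaced by its averages over these intervals.

**4.1. Proposition:** Let the data be $C^\infty$, and replace the endpoint constraints by $F^j\le b^j$. For almost every $b\in\mathbb R^m$, the following holds on every uniform mesh: if algorithm (2.5) converges on the discretized problem, its limit is an extremal of that problem.

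**Proof:** There are countably many uniform meshes, so it suffices to treat one. The controls then form a cube. Apply Sard's theorem to each subfamily of the constraints, restricted to the product of $\mathbb R^n$ with each open face of the cube. For almost every $b$, the gradients $\nabla f^j$ of the active constraints are then linearly independent at every feasible point.

Hence at the limit at most one $\mu\in\Sigma$ satisfies $\nabla f_\mu=0$ and complementarity. Since $\phi_i\to0$ by (2.11), every accumulation point of $\{\mu_i\}$ satisfies these conditions, and so $\mu_i\to\mu$.

On a mesh interval where the limit has $|u|<1$, we get $G_\mu=0$. Where $u=\sigma=\pm1$, we must have $\sigma G_\mu\le0$. Otherwise (2.9) would make the positive distance $e_i$ eventually increasing. □

The situation in continuous time is different.

**4.2. Theorem:** For every $\beta,\gamma\in(0,1)$ there are a (nonconvex) problem (2.1) with $n=1$, $m=2$ and $C^\infty$ data, a number $\varepsilon>0$, and a nonempty open set $Z\subset\mathbb R\times C^1[t_0,t_f]$ with the following property. Add to $h^0,h,g_0,g_f$ any functions of $C^3$ norm at most $\varepsilon$. Then every $z_0\in Z$ is strictly feasible, and algorithm (2.5) started at $z_0$ converges linearly in $\mathbb R\times L_2$. The limit has a bang-bang control with one switch, and it is not an extremal.

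Shifts of the constraint levels are among these perturbations. So for almost every small shift, the conclusions of (4.1) and (4.2) hold for the same problem.

In the construction, $v_i$ passes from near $-\pi/2$ to near $\pi/2$ across a layer of shrinking width. The layer determines the multipliers, which take different values after a long step and after a short one. These values in turn make (2.8) select short and long steps alternately.

**4.3. The constants.** Put

$$\alpha=\frac\gamma2,\quad k=\alpha\cos1,\quad Y^*=\frac{k(1-\beta)}{2-k\beta},\quad p=\frac{(1+\beta)\gamma}2,\quad M=\frac p{\beta Y^*},$$

$$\Psi(Y)=(1-\beta)Y-\frac k2+\frac{k\beta}2(1-Y),\qquad\Gamma(c,\sigma,Y)=-(1-c)\alpha+c\delta+\sigma cMY.$$

Then $\Psi(Y^*)=-\beta Y^*$ and $\beta\gamma<p<\gamma$. Choose $\delta,r>0$ and $\theta<1$ so that, whenever $|Y-Y^*|\le r$, $c\in[0,1]$ and $\sigma=\pm1$,

$$0<Y<k/2,\qquad-1/2<\Psi(Y)<0,\tag{4.4}$$

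$$\Gamma(1,1,Y)>\gamma,\qquad\beta|\Gamma(c,\sigma,Y)|<\gamma,\qquad|\Gamma(c,\sigma,\Psi(Y))|<\gamma,\tag{4.5}$$

$$\big(1+\beta\Gamma(c,\sigma,Y)\big)\big(1+\Gamma(c,\sigma,\Psi(Y))\big)<\theta.\tag{4.6}$$

By compactness it suffices to check these at $\delta=0$, $Y=Y^*$. There (4.4) and (4.5) are immediate. The product in (4.6) is at most $1-c^2p^2$, and it is less than $1$ at $c=0$.

**4.7. The problem.** The time interval is $[-3,3]$. Let $\chi(t)\in[0,1]$ be smooth and even, equal to $0$ for $|t|\le1$ and to $1$ for $|t|\ge2$. For small $\eta>0$, let $B(v)\in[0,1]$ be smooth and even, equal to $1$ for $|v|\le1-\eta^2$ and to $0$ for $|v|\ge1$. Let

$$q(v)=\begin{cases}-\alpha\cos v,&v\le-1-\eta^2,\\ \eta v,&-1\le v\le1-\eta,\\ \alpha\cos v,&v\ge1-\eta+\eta^2.\end{cases}$$

In each gap, join the adjacent formulas by a smooth convex combination with monotone weight. The formula on the right is the larger one, so $q'\ge-1$ everywhere.

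Put $L(v)=\int_0^vB$ and $Q(v)=\int_0^vq$. These are smooth functions of $u=\sin v$, since they are affine in $u$ near $u=\pm1$. With $K=\eta^{-3}$, the data are

$$h=\eta L+M\chi u,\qquad h^0=-(1-\chi)Q+\delta\chi\,\mathrm{sgn}(t)\,u-h,\qquad g_0=-Kx,\qquad g_f=Kx.$$

Constants implied by $O(\cdot)$ below do not depend on $\eta$ or on the iteration. We choose $\varepsilon$ after $\eta$, and write $\varepsilon'$ for any quantity bounded by $C(\eta)\varepsilon$. Thus $\varepsilon'$ can be made smaller than any prescribed power of $\eta$.

The unperturbed costates are constant. For $|\xi|\le1$, a perturbation changes them, their time derivatives, $F^j$ and $l^j$ by $\varepsilon'$. By (2.3), it adds to $G^j$ a term $R^j(t,u(t))$. The function $R^j$ depends on the current state and costate, and

$$R^j,\ R^j_t,\ R^j_u,\ R^j_{uu},\ R^j_{ut}\quad\text{are all of size }\varepsilon'.\tag{4.8}$$

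In particular, an increment of $F^j$ is changed by at most $\varepsilon'(|\Delta\xi|+\|\Delta u\|_{L_1})$.

From now on $f^j$ refers to the perturbed problem. Put

$$J=[-1-\eta^2,\,1+\eta^2],\qquad J_0=[-1+\eta^2,\,1-\eta],\qquad e=\pi/2-|v|.$$

**4.9. Lemma:** Let $z$ be feasible, let $0<W\le1$, and let $I^\circ\subset I\subset(-1,1)$ be intervals with $|I\setminus I^\circ|=O(\eta W)$. Define

$$S=\frac{f^2(z)}{2K\eta^2W},\qquad N=\frac1{k\eta W}\int_{\{v\ge1-\eta\}}B(v)q(v)\,dt.$$

Suppose that:

(i) $v$ maps $I^\circ$ onto $J_0$ with $W\dot v=1+O(\eta)$. To the right of $I^\circ$ we have $v\ge\max J_0$, and to the left $v\le\min J_0$. Outside $I$ we have $v\notin J$.

(ii) $\int_{[-1,1]\setminus I}e^2\,dt\le W$, $\ e^2\le4\eta^3W$ for $|t|\ge1$, and $f^1(z)\ge-W$.

(iii) $\beta/2\le N\le2$ and $|S+kN/2|\le3/4$.

Then, for small $\eta$ and $\varepsilon$, the maximizer in (2.6) is unique, and $Y=K\mu^2-\mu^0$ satisfies

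$$\mu^0=1+O(\eta),\qquad Y=S+kN/2+O(\eta).\tag{4.10}$$

Moreover, if $\lambda\in\{\beta,1\}$ satisfies (2.8), then it satisfies (2.7), and

$$\frac{f^2(z(\lambda))}{2K\eta^2W}=S-\lambda Y+O(\eta),\qquad f^1(z(\lambda))\ge-(1-\beta/4)W.\tag{4.11}$$

**Proof:** *(a) The multipliers.* The bounds on $f^1$ give $|\xi|\le1$. By (i) and (ii),

$$\int\cos^2v\,dt=O(W),\qquad\int B^2dt=2W(1+O(\eta)),\qquad\int Bq\,dt=\eta W(kN+O(\eta)).$$

For the last formula we used $\int_{J_0}v\,dv=O(\eta)$.

Without perturbation, $\omega=K(\mu^1-\mu^2)$, and

$$d_v=\mu^0q(v)-\eta YB(v)\qquad\text{for }|t|\le1.\tag{4.12}$$

Take $\mu^0$, $Y$ and $\Omega=\omega/(\eta^2W)$ as the unknowns in (2.10)(ii). The equations are $\sum\mu^j=1$ and

$$\langle\nabla f^0,d\rangle=f^1-K\omega=f^2+K\omega+K\int(\eta B+M\chi\cos v)\,d_v\,dt.$$

The left member has coefficients $O(W)$. The times $|t|\ge1$ contribute coefficients $O(\eta^3W)$ to the integral. After division by $K\eta^2W=W/\eta$, the system becomes

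$$\mu^0=1,\qquad\Omega=0,\qquad2S+\Omega+kN\mu^0-2Y=0,$$

up to errors $O(\eta)+\varepsilon'$ in its coefficients and constant terms. It therefore has a unique solution, which satisfies (4.10) and $\omega=O(\eta^3W)$. Both $K\mu^1$ and $K\mu^2$ equal $1+Y+O(\eta)>0$, so Lemma (2.10) applies.

*(b) The direction.* Where $v\in J$, we have $|G_\mu|\le\alpha+O(\eta)<\gamma$, and (4.12) gives

$$\begin{aligned}d_v&=\eta(v-Y)+O(\eta^2)&&\text{for }v\in J_0,\\ d_v&\ge\eta(1-Y)-O(\eta^2)&&\text{for }1-\eta\le v\le1+\eta^2,\\ d_v&\ge k/2&&\text{for }1-\eta+\eta^2\le v\le1+\eta^2,\\ d_v&\le-\eta/8&&\text{for }|v+1|\le\eta^2.\end{aligned}\tag{4.13}$$

Where $v\notin J$, with $\sigma=\mathrm{sgn}\,v$, we have

$$\sigma G_\mu=\Gamma(\chi(t),\sigma,Y)+O(\eta).\tag{4.14}$$

In particular, by (2.9), if $|t|\le1$ and $v\notin J$, a step $\lambda\in\{\beta,1\}$ multiplies $e$ by at most $1-\alpha\beta/2$.

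The set $[-1,1]\setminus I$ contributes at most $(\alpha^2+O(\eta))W$ to $|\langle\nabla f^0,d\rangle|$, and everything else contributes $O(\eta W)$. On the set $\{1-\eta\le v\le1\}$, which has measure $O(\eta W)$, the integral of $Bd_v$ is $\eta W(kN+O(\eta))$. Applying the Schwarz inequality to this integral, we conclude that

$$|\phi|\le|\psi|\le W/2,\qquad\|d\|^2\ge c_0\eta W,\tag{4.15}$$

with $c_0>0$ independent of $\eta$.

*(c) The step.* Let $\Delta L=L(v+\lambda d_v)-L(v)$. It vanishes outside $I$. On $I$ it equals $\lambda\eta(v-Y)+O(\eta^2)$, except on a set of measure $O(\eta W)$, where it is $O(\eta)$. Therefore

$$\int\Delta L\,dt=-2\lambda\eta YW+O(\eta^2W).$$

The changes in $\xi$ and in $\int\chi u\,dt$ are $O(\eta^3W)$, and $\|\Delta u\|_{L_1}=O(W)$. This proves the first part of (4.11).

By (4.10), $S-\lambda Y=(1-\lambda)S-\lambda kN/2+O(\eta)\le-k\beta^2/4+O(\eta)$. Since $K\eta^2=1/\eta$, we get $f^2(z(\lambda))\le-W\le\lambda\phi/2$.

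Next, $f^1(z(\lambda))=(1-\lambda)f^1(z)+\lambda\psi+\varepsilon'W$. By (4.15) and (2.10)(i), this lies between $-(1-\beta/4)W$ and $\lambda\phi/2$.

Finally, consider the cost. We have $-Q''\le1$. The term $\eta\int L\,dt$ differs from its linearization by $O(\eta^2W)$, and the times $|t|\ge1$ contribute $O(\eta^3W)$. Hence

$$f^0(z(\lambda))-f^0(z)\le\lambda\psi+\tfrac12\lambda^2\|d\|^2+O(\eta^2W)\le\lambda\phi+O(\eta^2W).$$

This is at most $\lambda\phi/2$, because $\phi\le-c_0\eta W/2$. □

**Proof of Theorem (4.2):** We show by induction that, for even $i$, the point $z_i$ is feasible, $v_i\in C^1$, and the following hold.

(A) $v_i$ maps an interval $I_i\subset(-1,1)$ onto $J$, lies above $J$ to its right, and lies below $J$ to its left. On $I_i$ we have $\dot v_i\ge1$. We put $W_i=1/\min_{I_i}\dot v_i$.

(B) The oscillation of $\log\dot v_i$ on $I_i$ is at most $\eta$.

(C) $\int_{[-1,1]\setminus I_i}e_i^2\,dt\le W_i$, $\ e_i^2\le\eta^3W_i$ for $|t|\ge1$, and $f^1(z_i)\ge-W_i$.

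(D) The number $y_i=k/2+f^2(z_i)/(2K\eta^2W_i)$ satisfies $|y_i-Y^*|\le r$.

*(a) Starting points.* Take a smooth odd function, with values in $(-\pi/2,\pi/2)$, which equals $8t$ while $8t\in J$ and is constant for $t\ge1/2$. Let it rise so quickly, and so close to $\pi/2$, that (A) holds and the bounds on $e$ in (C) hold with room to spare. Take $0<K\xi_0<1/8$.

For the unperturbed problem, translating this function by a small $\tau$ gives $x(3)=\xi_0-2\eta L(1)\tau$. A suitable $\tau=O(\eta)$ therefore gives $y_0=Y^*$, and then $f^2<0$. Strict feasibility and (A)–(D), with $\eta/2$ in (B), persist on a neighborhood $Z$ of this point, for all small $\varepsilon$.

*(b) The short step.* Assume (A)–(D) at $i$, and write $W=W_i$, $I=I_i$, $y=y_i$. Lemma (4.9) applies with $N=1+O(\eta)$, and gives $Y_i=y+O(\eta)$. By (4.5) and (4.14), condition (2.8) rejects $\lambda=1$ and accepts $\lambda=\beta$. Thus $\lambda_i=\beta$.

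In any step $j$ covered by the lemma, we have, where $v_j\in J_0$,

$$v_{j+1}=(1+\lambda_j\eta\mu_j^0)v_j-\lambda_j\eta Y_j+R_j(t,v_j),\tag{4.16}$$

with $R_j$ satisfying bounds of the form (4.8). Hence $v_{i+1}$ is increasing on $v_i^{-1}(J_0)$, with $W\dot v_{i+1}=1+O(\eta)$. By (4.13), its range there extends from below $J$ up to

$$1-\eta+\beta\eta(1-y)+O(\eta^2).$$

Values of $v_i$ below $J_0$ end below $J$. Values at least $1-\eta+\eta^2$ end above $J$. The remaining values stay above $1-\eta$, and they occupy a time set of measure $O(\eta^2W)$.

It follows that $z_{i+1}$ satisfies hypotheses (i) and (ii) of the lemma, with the same $W$ and $I$, and with

$$N=\beta(1-y)+O(\eta),\qquad S=y-k/2-\beta y+O(\eta).$$

Thus $S+kN/2=\Psi(y)+O(\eta)$, and hypothesis (iii) follows from (4.4).

*(c) The long step.* We now have $Y_{i+1}=\Psi(y)+O(\eta)$, and (4.5) gives $\lambda_{i+1}=1$.

By (4.13), every value $v_{i+1}\ge1-\eta$ ends above $J$, because $1-\eta+\eta(1-\Psi(y))-O(\eta^2)>1+\eta^2$. Every value $v_{i+1}\le-1+\eta^2$ ends below $J$. Together with (4.16), this proves (A) at $i+2$, with $I_{i+2}\subset I_i$. On $I_{i+2}$ both $v_i$ and $v_{i+1}$ lie in $J_0$, and

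$$(1-O(\eta))W\le W_{i+2}\le\frac W{1+\eta},\qquad|I_i\setminus I_{i+2}|=O(\eta W).\tag{4.17}$$

The integral in (C) is now at most $(1-\alpha\beta/2)W+O(\eta W)\le W_{i+2}$. For $|t|\ge1$, formulas (2.9), (4.6) and (4.14) give $e_{i+2}\le\theta e_i$, and $\theta^2W\le W_{i+2}$. The bound on $f^1$ follows from (4.11). This proves (C).

By (4.10), (4.11) and (4.17),

$$y_{i+2}=\frac k2-\frac{k\beta}2(1-y)+O(\eta)=Y^*+\frac{k\beta}2(y-Y^*)+O(\eta),$$

which proves (D).

*(d) Condition (B).* We use the standard distortion argument for expanding maps. Let $\Lambda=1+\beta\eta/2$. On $I_{i+2}$, formula (4.16) holds for every $j\le i+1$, and so

$$\frac{\dot v_{j+1}}{\dot v_j}=1+\lambda_j\eta\mu_j^0+\partial_vR_j+\frac{\partial_tR_j}{\dot v_j}\ge\Lambda.$$

Thus $\dot v_j\ge\Lambda^j$ there, and for $t,t'\in I_{i+2}$,

$$|t-t'|\le|v_j(t)-v_j(t')|\le3\Lambda^{j-i-2}.$$

By (4.8), the oscillation of $\log(\dot v_{j+1}/\dot v_j)$ on $I_{i+2}$ is at most $\varepsilon'(\Lambda^{j-i-2}+\Lambda^{-j})$. For small $\varepsilon$, the sum over $j$ is at most $\eta/2$, uniformly in $i$. Adding the initial oscillation gives (B), and the induction is complete.

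*(e) The limit.* By (4.17), $W_i\to0$ linearly, and the intervals $I_i$ shrink to a point $t^*$. By (A) and (C),

$$\big\|v_i-\tfrac\pi2\,\mathrm{sgn}(t-t^*)\big\|^2=O(W_i).$$

The same bound holds for $v_{i+1}$, and both steps change $\xi$ by $O(W_i)$. Hence the whole sequence converges linearly, and the limit control is $\mathrm{sgn}(t-t^*)$.

Suppose that $\mu$ satisfies (2.4) at the limit, and put $Y=K\mu^2-\mu^0$. The sign conditions on $[2,3]$ and on $[-3,-2]$, and the equation $l_\mu=0$, give

$$\delta\mu^0+MY\le\varepsilon',\qquad\delta\mu^0-MY\le\varepsilon',\qquad K|\mu^2-\mu^1|\le\varepsilon'.$$

Then $\mu^0$, $Y$, $\mu^2$ and $\mu^1$ are all of size $\varepsilon'$. For small $\varepsilon$ this contradicts $\sum\mu^j=1$. □

## 5. A Modification of the Search Curve.

Both examples exploit the fact that opposite pushes do not cancel in (2.9). They cancel exactly if the step is taken in the variable $\zeta=\operatorname{artanh}u$, as in entropic mirror descent.

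**5.1. Algorithm:** Proceed as in (2.5), but omit (2.8) and define the trial point by

$$\xi(\lambda)=\xi-\lambda l_\mu,\qquad u(\lambda)=\tanh(\zeta-\lambda G_\mu).\qquad\square$$

The quadratic program and the initial tangent of the search curve are unchanged. For bounded $\xi$ and $\lambda\le1$, we have $1-u(\lambda)^2\le C(1-u^2)$. This gives (2.12), so Lemma (2.11) remains valid. If the algorithm stops, it does so at an extremal, because $|u|<1$.

The averaging argument in part (i) below is known for Bregman gradient methods; see [3, Proposition 2]. The potential in part (ii) is the usual one for mirror descent [1]. For related rates in optimal control, see [5].

**5.2. Theorem:** Let $\{(\xi_i,u_i)\}$ be an infinite sequence generated by (5.1).

(i) If it converges in $\mathbb R^n\times L_2$, its limit is an extremal.

(ii) Suppose that the $F^j$ are convex, that some admissible pair satisfies $F^j<0$ for all $j\ge1$, and that $\xi$ is bounded on the feasible set. Then $F^0(\xi_i,u_i)-F^*=O(1/i)$, where $F^*$ is the optimal value.

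**Proof:** (i) By (2.11), $\tau_N=\sum_{i<N}\lambda_i\to\infty$. Along a subsequence, $\tau_N^{-1}\sum_{i<N}\lambda_i\mu_i$ tends to some $\mu\in\Sigma$. Since $|\mu_i^jF^j(\xi_i,u_i)|\le|\phi_i|\to0$ for $j\ge1$, this $\mu$ satisfies complementarity at the limit.

Along the same subsequence, continuity of the gradients gives

$$(\xi_0-\xi_N)/\tau_N\to l_\mu,\qquad(\zeta_0-\zeta_N)/\tau_N\to G_\mu\ \text{ in }L_2,$$

with the right sides evaluated at the limit. Thus $l_\mu=0$. Pass to a further subsequence along which the second relation and the convergence of $u_N=\tanh\zeta_N$ hold almost everywhere. The limit control is then $-1$ where $G_\mu>0$, and $1$ where $G_\mu<0$.

(ii) Write $w_i=(\xi_i,u_i)$ and $E_i=F^0(w_i)-F^*$. A solution $w^*$ exists by weak compactness. Choose an admissible $\bar w$ and $s>0$ with $F^j(\bar w)\le-s$ for $j\ge1$, and let $D=\max\{F^0(\bar w)-F^*,E_0,s\}$.

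Fix $N$, put $\vartheta=E_N/(2D)$, and let $\tilde w=(\tilde\xi,\tilde u)=(1-\vartheta)w^*+\vartheta\bar w$. Since $E_i$ decreases,

$$F^0(\tilde w)-F^0(w_i)\le-\vartheta s\quad(i\le N),\qquad F^j(\tilde w)\le-\vartheta s\quad(j\ge1).$$

Define

$$V_i=\tfrac12|\xi_i-\tilde\xi|^2+\int\big(\log(2\cosh\zeta_i)-\tilde u\,\zeta_i\big)\,dt.$$

Then $V_i\ge0$, and $V_0$ is bounded independently of $N$. The second derivative of $\log\cosh$ is $1-\tanh^2$. Taylor's formula, convexity and (2.6) therefore give

$$\begin{aligned}V_{i+1}-V_i&\le\lambda_i\langle\nabla F_{\mu_i}(w_i),\tilde w-w_i\rangle+C\lambda_i^2\|d_i\|^2\\&\le\lambda_i\big(F_{\mu_i}(\tilde w)-F_{\mu_i}(w_i)\big)+C\lambda_i^2\|d_i\|^2\\&\le-\lambda_i\vartheta s+C'|\phi_i|.\end{aligned}$$

Summing over $i<N$ and using (2.11), we find that $NE_N$ is bounded. □

## Conclusion.

Restricting the step size does not make Valentine's substitution safe in the dual method of centers. The method can converge linearly to a non-extremal control while its step sizes stay bounded below and its stopping function $\phi$ tends to zero. In continuous time this happens for an open set of problems and starting points, so no generic assumption on the data excludes it. Algorithm (5.1) removes such limits without changing the direction finding problem. Our stable example is nonconvex, and we do not know whether a convex problem can fail in a stable way.
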